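\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ent}{\mathcal{H}}

\title{Exact Exponent for Crowdsourcing with Exponentially Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Lu and Zhou showed that the minimax error of label aggregation in the Dawid--Skene model is $\exp(-(1+o(1))mI(\pi))$, where $m$ is the number of workers and $I(\pi)$ is the average Chernoff information of the hardest pair of classes. Their theorem needs the number of classes $k$ to satisfy $\log k=o(mI(\pi))$. We find the exact exponent in a range where $k$ is exponential in $mI(\pi)$. It is a different quantity $mJ(\pi)$, given by a concave program over class weights. A weighted likelihood rule attains it, while maximum likelihood can be exponentially suboptimal. For individually weak workers the formula holds whenever $\log k\le(1+o(1))mJ(\pi)$, and the constant $1$ cannot be increased. For such workers this gives the sharp threshold for labeling all items correctly whenever there are at least as many items as classes.
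\end{abstract}

\section{Introduction}

Many labeling tasks, such as naming a species or placing a product in a catalog, have a large number of possible answers. When the labels come from a crowd, each item is shown to several unreliable workers and their answers are combined. The standard description of such data is the model of Dawid and Skene \cite{DS}, and a basic question is how fast the best possible error decreases as workers are added.

Gao, Lu and Zhou \cite{GLZ} identified the exact exponent $mI(\pi)$ when $\log k=o(mI(\pi))$, under further conditions on the entries of the confusion matrices. Finite-sample bounds for two classes are given in \cite{BK,MTJ,KA}. Zhou and Li \cite{ZL} determined the error of testing two product distributions up to constants under a moment condition. For a fixed number of hypotheses, the hardest pair is known to determine the exponent \cite{LJ}, and Cheng and Liu \cite{CL} give sharp asymptotics that cover quantum hypotheses as well. These results pass from two classes to $k$ classes by taking one pair for the lower bound and all pairs for the upper bound. The two bounds no longer match once $\log k$ is comparable to $mI(\pi)$.

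Exponentially many hypotheses are common in coding theory. Below a critical rate, the union bound has the correct exponent for orthogonal signals and for the average random code \cite{G68,G73}. The closest work on individual codes is that of Burnashev \cite{Bu} and of Barg and McGregor \cite{BM}, who bound the decoding error from below in terms of the distance distribution. Their results concern equally likely codewords on the Gaussian or binary symmetric channel. A crowd has no such symmetry: every worker is a different channel, and the least favorable prior can be far from uniform.

\paragraph{Main Contribution.}
We introduce an exponent $J(\pi)$ and prove non-asymptotic upper and lower bounds on the minimax risk in terms of it. The bounds match in the exponent when $\log k$ is at most an explicit multiple of $mJ(\pi)$. No symmetry or randomness of the confusion matrices is assumed, and the main theorem of \cite{GLZ} is a special case. The multiple depends on the largest log-likelihood ratio $B$ of a single answer. It is optimal as $B\to0$, and optimal up to a factor $O(1+B^2)$ in general. Moreover, $k$ can be replaced by the number of serious competitors of a class. The main step is an entropy bound showing that, at a typical error, the wrong class responsible for it is essentially unique.

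\medskip
Section \ref{sec:setting} fixes the model. Section \ref{sec:main} gives the exponent and the limits of its validity, and Section \ref{sec:adapt} describes an estimator that attains it. Section \ref{sec:disc} discusses maximum likelihood and what remains open. All proofs are in Section \ref{sec:proof}.

\section{Problem Setting}\label{sec:setting}

There are $n$ items with unknown labels $y_1,\dots,y_n\in[k]$, where $k\ge2$. Worker $i\in[m]$ gives item $j$ the label $X_{ij}$. The $X_{ij}$ are independent, with $\PP(X_{ij}=l\mid y_j=g)=\pi^{(i)}_{gl}$. The answers $X_{\cdot j}$ for an item of class $g$ thus have the law $P_g(x)=\prod_i\pi^{(i)}_{gx_i}$. As in \cite[Theorem 3.1]{GLZ}, the matrices $\pi^{(i)}$ are known, and we study
\[
\M=\inf_{\hat y}\sup_{y\in[k]^n}\E_{\pi,y}L(\hat y,y),\qquad
L(\hat y,y)=\frac1n\sum_{j=1}^n\mathbb{I}\{\hat y_j\ne y_j\}.
\]
The strength of a single answer is measured by
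\[
B=\max_{i,g,h,l}\log\big(\pi^{(i)}_{gl}/\pi^{(i)}_{hl}\big),
\]
with $0/0=1$. We assume $B<\infty$ and omit from all sums the labels that a worker never uses. Put
\[
Z_{gh}(t)=\prod_{i=1}^m\sum_l\big(\pi^{(i)}_{gl}\big)^{1-t}\big(\pi^{(i)}_{hl}\big)^t,\qquad
C_{gh}=-\frac1m\log\min_{0\le t\le1}Z_{gh}(t).
\]
The exponent of \cite{GLZ} is $I=I(\pi)=\min_{g\ne h}C_{gh}$. In asymptotic statements, $m$, $n$, $k$ and $\pi$ may all vary.

\section{Main Results}\label{sec:main}

For nonnegative weights $w=(w_1,\dots,w_k)$ let
\[
a_{gh}(w)=\min_{0\le t\le1}w_g^{1-t}w_h^t\,Z_{gh}(t),
\]
which is zero if $w_gw_h=0$. This function is symmetric in $g,h$. It is continuous, concave, nondecreasing and homogeneous of degree one in $w$. Our exponent is
\begin{equation}\label{eq:J}
J=J(\pi)=-\frac1m\log\Lambda,\qquad
\Lambda=\max_{w\ge0,\ \sum_gw_g=1}\ \sum_{g<h}a_{gh}(w).
\end{equation}

Classes that are far apart should not count against each other. Let $k_*$ be the least integer for which there is a graph on $[k]$, with all degrees less than $k_*$, such that
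\begin{equation}\label{eq:graph}
\sum_{h\ne g:\ h\text{ not adjacent to }g}Z_{gh}(1/2)\le\tfrac12e^{-mI}\qquad\text{for all }g.
\end{equation}
The complete graph is allowed, and a hardest pair must be an edge, so $2\le k_*\le k$. We will see in the proof that
\begin{equation}\label{eq:IJ}
mI-\log k_*\le mJ\le mI+\log2 .
\end{equation}
Finally, define
\[
\gamma=\gamma(B)=\frac{e^{-B/2}}{1+10B},\qquad \kappa(B)=\frac{\gamma}{2-\gamma}.
\]
Both tend to $1$ as $B\to0$.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $m,n,k$ and $\pi$,
\begin{equation}\label{eq:main}
mJ-\log8\le\log\frac1\M\le
\max\Big\{mJ,\Big(1-\frac\gamma2\Big)(mJ+\log k_*)\Big\}+C\sqrt{(1+B)(mI+\log k_*)}.
\end{equation}
In particular, if $mJ\to\infty$, $B=o(mJ)$ and $\log k_*\le(\kappa(B)+o(1))\,mJ$, then
\[
\inf_{\hat y}\sup_{y\in[k]^n}\E_{\pi,y}L(\hat y,y)=\exp\big(-(1+o(1))\,mJ(\pi)\big).
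\]
\end{thm}

By \eqref{eq:IJ}, the three conditions hold whenever
\[
mI\to\infty,\qquad B=o(mI),\qquad \log k\le(\gamma/2+o(1))\,mI .
\]
Theorem 3.1 of \cite{GLZ} assumes $\log k=o(mI)$, a lower bound on the number of expert workers, and $|\log\rho_m|=o(\sqrt m\,I)$, where $\rho_m$ is the smallest entry of the confusion matrices. Since $B\le|\log\rho_m|$, those assumptions imply ours, and they force $J=(1+o(1))I$. That theorem is therefore contained in Theorem \ref{thm:main}.

For weak workers, the theorem yields a precise sample size requirement for every target error below $1/k$.

\begin{corollary}\label{cor}
Suppose $B\to0$, $\epsilon\to0$ and $k_*\le1/\epsilon$. Fix $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $mJ\ge(1+\delta)\log(1/\epsilon)$, then $\M/\epsilon\to0$.
\item[(ii)] If $mJ\le(1-\delta)\log(1/\epsilon)$, then $\M/\epsilon\to\infty$.
\end{itemize}
When $\epsilon=1/n$, the probability $\inf_{\hat y}\sup_y\PP_{\pi,y}(\hat y\ne y)$ tends to $0$ in case (i) and to $1$ in case (ii).
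\end{corollary}

To see how far the range of Theorem \ref{thm:main} could be extended, consider the one-coin model with $k$ classes and identical workers:
\begin{equation}\label{eq:coin}
\pi^{(i)}_{gg}=\lambda^2q,\qquad \pi^{(i)}_{gl}=q\quad(l\ne g),\qquad
q=\frac1{\lambda^2+k-1},\qquad\lambda=e^{B/2}>1 .
\end{equation}
Write $\varphi(u,v)=u\log(u/v)-u+v$ and
\[
\bar\kappa(B)=\frac{\varphi(\lambda,1)}{\varphi(\lambda,\lambda^2)},\qquad
\bar\kappa(0)=\lim_{B\to0}\bar\kappa(B)=1 .
\]

\begin{thm}\label{thm:sharp}
In the model \eqref{eq:coin}, $k_*=k$ and $mJ=mI-\log\frac{k-1}2$. Let $k\to\infty$, with either $B=B_0>0$ fixed or $B\to B_0=0$. If $\log k/(mJ)$ tends to a finite limit larger than $\bar\kappa(B_0)$, then
\[
\liminf\frac{\log(1/\M)}{mJ}>1 .
\]
\end{thm}

Since $\kappa(0)=\bar\kappa(0)=1$, the range of Theorem \ref{thm:main} is optimal for weak workers. As $B\to\infty$ we have $\bar\kappa(B)\sim\frac B2e^{-B/2}$. So the factor $e^{-B/2}$ in $\kappa(B)$ is necessary, and $\bar\kappa(B)/\kappa(B)=O(1+B^2)$. Theorem \ref{thm:sharp} is the multinomial form of the classical critical-rate calculation for orthogonal signals and the photon channel \cite{G68,W}. The new part is Theorem \ref{thm:main}, which shows that for weak workers no other crowd reaches its critical point earlier.

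The same example shows that the condition $\log k=o(mI)$ cannot be relaxed while keeping the exponent $I$. If $B$ is bounded, $k\to\infty$ and $\log k/(mI)\to r\in(0,1)$, then \eqref{eq:main} gives $\log(1/\M)\le(1-\min\{r,\gamma/2\}+o(1))\,mI$.

\section{Adaptive Estimation}\label{sec:adapt}

The exponent $J$ is attained by the weighted likelihood rule
\begin{equation}\label{eq:rule}
\hat y_j=\arg\max_{g\in[k]}\ w_gP_g(X_{\cdot j}).
\end{equation}
To obtain the weights, compute $\Lambda$ from the concave program \eqref{eq:J}, start from $w^{(0)}=(1,\dots,1)$, and iterate
\begin{equation}\label{eq:iter}
w^{(s+1)}_g=1+\frac1{4\Lambda}\sum_{h\ne g}a_{gh}(w^{(s)}).
\end{equation}
Use $w=w^{(s)}$ for the first $s$ such that $w^{(s+1)}\le2w^{(s)}$ in every coordinate. We will show that this happens for some $s\le k$. The procedure can also be run with estimated confusion matrices.

\begin{thm}\label{thm:adapt}
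Let $\hat\pi$ be fixed confusion matrices with
$\max_g\sum_i\max_l|\log(\hat\pi^{(i)}_{gl}/\pi^{(i)}_{gl})|\le\delta$.
The estimator \eqref{eq:rule}--\eqref{eq:iter} computed from $\hat\pi$ satisfies
\[
\sup_y\E_{\pi,y}L(\hat y,y)\le8\exp\big(-mJ(\pi)+2\delta\big).
\]
\end{thm}

This applies, conditionally, to any $\hat\pi$ learned from a separate set of items. The measure of accuracy is that of \cite[Theorem 4.1]{GLZ}, and $\delta=o(mJ)$ leaves the exponent unchanged.

\section{Discussion}\label{sec:disc}

\subsection{Maximum Likelihood}

Maximum likelihood is the rule \eqref{eq:rule} with equal weights, and it has the optimal exponent in the regime of \cite{GLZ}. With more classes it can fail to protect a class that has many close competitors.

\begin{thm}\label{thm:mle}
Fix $B>0$ and $r\in(0,1)$. In \eqref{eq:coin}, replace the first row of every confusion matrix by the uniform distribution. Let $v_0=(\lambda^2-1)/\log\lambda^2$ and $c_0=\varphi(v_0,1)$. If $k\to\infty$ and $\log k/(mq)\to rc_0$, then there is $\delta>0$ such that, for large $k$, the maximum likelihood estimator satisfies
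\[
\sup_y\E_{\pi,y}L(\hat y,y)\ge\M^{1-\delta}.
\]
\end{thm}

\subsection{Remaining Cases}

For fixed $B>0$, we locate the largest admissible constant in Theorem \ref{thm:main} only between $\kappa(B)$ and $\bar\kappa(B)$. Outside the range of the theorem, \eqref{eq:main} still holds but does not determine the exponent. We also do not determine how many items are needed to learn $\pi$ to the accuracy used in Theorem \ref{thm:adapt}.

\section{Proofs}\label{sec:proof}

We write $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, $\Ent$ for Shannon entropy, and $\xi$ for a standard Gaussian vector independent of everything else. The tilted law
\[
Q^t_{gh}=P_g^{1-t}P_h^t/Z_{gh}(t)
\]
is a product over workers.

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound on the risk is a weighted union bound. For the lower bound we use exponential tilting, as in \cite{SGB,GLZ}, but we tilt all pairs at once. The amount by which the union bound overcounts then appears as a conditional entropy. We bound that entropy by passing to a Gaussian channel.

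Fix a graph as in \eqref{eq:graph}. Putting weight $1/2$ on each class of a hardest pair gives $\Lambda\ge e^{-mI}/2$. For any probability vector $w$, the bound $a_{gh}(w)\le\frac12(w_g+w_h)Z_{gh}(1/2)$ gives
\begin{equation}\label{eq:nonedge}
\sum_{g<h\text{ not adjacent}}a_{gh}(w)\le\tfrac14e^{-mI}\le\tfrac12\Lambda .
\end{equation}
The edges contribute at most $(k_*-1)e^{-mI}$, because $a_{gh}(w)\le(w_g+w_h)e^{-mI}$. This proves \eqref{eq:IJ}.

\paragraph{Upper Bound.}
Since $a_{gh}$ is nondecreasing and $w^{(1)}\ge w^{(0)}$, the sequence \eqref{eq:iter} is nondecreasing. By homogeneity and \eqref{eq:J},
$\|w^{(s+1)}\|_1\le k+\frac12\|w^{(s)}\|_1$, so $k\le\|w^{(s)}\|_1\le2k$ for all $s$. Each step that does not stop increases some coordinate by more than $1$. The iteration therefore stops at some $s\le k$, and then $\sum_{h\ne g}a_{gh}(w)\le8\Lambda w_g$ for all $g$. By Markov's inequality,
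\begin{equation}\label{eq:ub}
P_g(\hat y_j\ne g)\le\sum_{h\ne g}P_g(w_hP_h\ge w_gP_g)
\le\sum_{h\ne g}\min_{0\le t\le1}\Big(\frac{w_h}{w_g}\Big)^tZ_{gh}(t)\le8\Lambda .
\end{equation}
This is the first inequality in \eqref{eq:main}.

\paragraph{Lower Bound.}
We need three lemmas, which are proved in Section \ref{sec:tech}.

\begin{lemma}\label{lm:tilt}
Let $f=\log Z_{gh}$. Then $f''(s)\le e^{2B|s-t|}f''(t)$ for $s,t\in[0,1]$, and the same holds for the contribution of each worker to $f$. If $t\in[1/2,1]$, then $f''(t)\le4(B+2)D(Q^t_{gh}\|P_g)$.
\end{lemma}

\begin{lemma}\label{lm:compare}
Fix $g\in[k]$ and $t\in[1/2,1]$. There are Euclidean vectors $\theta_h$, $h\ne g$, such that
\begin{itemize}
\item[(i)] $\frac12|\theta_h|^2\le2D(Q^t_{gh}\|P_g)$;
\item[(ii)] $\frac12|\theta_h-\theta_{h'}|^2\ge\gamma\,mC_{hh'}$ for $h\ne h'$;
\item[(iii)] if $H$ is any random class other than $g$, and $X\sim Q^t_{gH}$ given $H$, then $\Ent(H\mid X)\le\Ent(H\mid\theta_H+\xi)$.
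\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:gauss}
For Euclidean vectors $\theta_1,\dots,\theta_K$, let
$\sigma=\max\{1,\sum_{h\ne h'}e^{-|\theta_h-\theta_{h'}|^2/2}\}$.
Every random index $H\in[K]$ satisfies
\[
\Ent(H\mid\theta_H+\xi)\le\tfrac12\log\sigma+11\sqrt{1+\tfrac12\E|\theta_H|^2+\log K}.
\]
\end{lemma}

Now let $w$ be a maximizer in \eqref{eq:J}. Drawing the labels independently from $w$ shows that $\M$ is at least the Bayes error for one item,
\[
b=\sum_x\Big(\sum_gw_gP_g(x)-\max_gw_gP_g(x)\Big).
\]
We prove the second inequality of \eqref{eq:main} with $b$ in place of $\M$.

\emph{Step 1: a joint tilted law.}
Consider the edges $\{g,h\}$ with $w_gw_h>0$. Put
\[
f_{gh}(s)=\log\big(w_g^{1-s}w_h^sZ_{gh}(s)\big),\qquad
U_{gh}=\log\frac{w_hP_h}{w_gP_g}.
\]
Under $Q^s_{gh}$, the variable $U_{gh}$ has mean $f'_{gh}(s)$ and variance $f''_{gh}(s)$. Since $f_{hg}(s)=f_{gh}(1-s)$, we can orient each edge as $(g,h)$ so that $f_{gh}$ has a minimizer $t^*_{gh}\ge1/2$ on $[0,1]$. Let $\mathcal E$ be the set of oriented edges, and set
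\[
T=mI+\log(4k_*),\qquad N=\lceil(B+2)T\rceil .
\]
Round $t^*_{gh}$ down to a point $t_{gh}$ of the grid $\{\frac12+\frac j{2N}:0\le j\le N\}$. Convexity gives $f'_{gh}(t_{gh})\le0$. By \eqref{eq:nonedge},
\[
\Lambda':=\sum_{(g,h)\in\mathcal E}e^{f_{gh}(t_{gh})}\ge\Lambda/2\ge e^{-mI}/4 .
\]
Let $(G,H,X)$ have the law
\[
\Q(g,h,x)=\frac{e^{f_{gh}(t_{gh})}}{\Lambda'}\,Q^{t_{gh}}_{gh}(x)
=\frac{w_gP_g(x)\,e^{t_{gh}U_{gh}(x)}}{\Lambda'},\qquad(g,h)\in\mathcal E,
\]
and write $\tau=t_{GH}$ and $U=U_{GH}(X)$. Expectations in Steps 1--3 are under $\Q$.

For each $x$, the sum $\sum_g\min\{w_gP_g(x),\max_{h\ne g}w_hP_h(x)\}$ counts every term $w_gP_g(x)$ except the largest, and counts the second largest once more. Bounding a maximum from below by an average, we get
\begin{align*}
2b&\ge\sum_x\sum_g\min\Big\{w_gP_g(x),\max_{h\ne g}w_hP_h(x)\Big\}\\
&\ge\sum_x\sum_{(g,h)\in\mathcal E}\Q(h\mid g,x)\,w_gP_g(x)\min\{1,e^{U_{gh}(x)}\}\\
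&=\Lambda'\,\E\Big[\Q(H\mid G,X)\,e^{-U^++(1-\tau)U}\Big],
\end{align*}
where $U^+=\max\{U,0\}$. Jensen's inequality now yields
\begin{equation}\label{eq:jensen}
\log\frac1b\le mJ+\log4+\E\big[U^+-(1-\tau)U\big]+\Ent(H\mid G,X).
\end{equation}

\emph{Step 2: the likelihood ratio.}
Fix $(g,h)\in\mathcal E$ and drop the subscripts from $f$, $t$ and $t^*$. We have
\[
D_{gh}:=D(Q^t_{gh}\|P_g)=tf'(t)-f(t)+f(0)\le\log\big(w_ge^{-f(t)}\big).
\]
All degrees are less than $k_*$, so Jensen's inequality gives
\begin{equation}\label{eq:ED}
\E D_{GH}\le\log\sum_{(g,h)\in\mathcal E}\frac{w_g}{\Lambda'}\le\log\frac{k_*}{\Lambda'}\le T .
\end{equation}
Given $(g,h)$, the mean of $U$ is nonpositive. By Lemma \ref{lm:tilt},
\[
\E[U^+\mid g,h]\le\sqrt{f''(t)}\le2\sqrt{(B+2)D_{gh}}.
\]
If $t^*=1$, then $t=1$ and $(1-t)f'(t)=0$. Otherwise $f'(t^*)=0$, and the same lemma gives
\[
-(1-t)f'(t)\le\frac12\int_t^{t^*}f''(s)\,ds\le\frac{e^{B/N}}{4N}f''(t)\le\frac{3D_{gh}}T .
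\]
Together with \eqref{eq:ED}, these bounds show that
\begin{equation}\label{eq:step2}
\E\big[U^+-(1-\tau)U\big]\le2\sqrt{(B+2)T}+3 .
\end{equation}

\emph{Step 3: the entropy.}
The variable $\tau$ takes at most $N+1$ values, so
\[
\Ent(H\mid G,X)\le\log(N+1)+\Ent(H\mid G,\tau,X).
\]
Given $G=g$ and $\tau=t$, the class $H$ ranges over a set $S$ with $|S|<k_*$, and $X\sim Q^t_{gH}$. Taking the uniform weights on $S$ in \eqref{eq:J} gives $\sum_{h\ne h'\in S}e^{-mC_{hh'}}\le2k_*\Lambda$. For the vectors of Lemma \ref{lm:compare}, part (ii) and H\"older's inequality then give
\[
\sum_{h\ne h'\in S}e^{-|\theta_h-\theta_{h'}|^2/2}
\le k_*^{2(1-\gamma)}(2k_*\Lambda)^\gamma\le2k_*^{2-\gamma}e^{-\gamma mJ}.
\]
Apply Lemma \ref{lm:compare}(iii) and Lemma \ref{lm:gauss}. Then average over $(G,\tau)$, using Lemma \ref{lm:compare}(i), \eqref{eq:ED} and concavity of the square root. The result is
\begin{equation}\label{eq:step3}
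\Ent(H\mid G,X)\le\tfrac12\big[(2-\gamma)\log k_*-\gamma mJ\big]^++\tfrac12\log2+\log(N+1)+11\sqrt{1+3T}.
\end{equation}

Insert \eqref{eq:step2} and \eqref{eq:step3} into \eqref{eq:jensen}. The sum of $mJ$ and the first term on the right of \eqref{eq:step3} is the maximum in \eqref{eq:main}. All other terms are $O(\sqrt{(1+B)T})$, and $2\le T\le3(mI+\log k_*)$. This proves \eqref{eq:main}.

For the asymptotic statement, note that $(1-\gamma/2)(1+\kappa(B))=1$, so the maximum in \eqref{eq:main} is $(1+o(1))mJ$. By \eqref{eq:IJ}, $mI+\log k_*\le mJ+2\log k_*=O(mJ)$, so the square root is $o(mJ)$. \qed

\subsection{Proof of Corollary \ref{cor}}

In case (i), \eqref{eq:ub} gives $\M\le8\epsilon^{1+\delta}$. For $\epsilon=1/n$, a union bound over items gives $\PP(\hat y\ne y)\le8n^{-\delta}$.

In case (ii), $\gamma\to1$, so the maximum in \eqref{eq:main} is at most $(1-\delta/2+o(1))\log(1/\epsilon)$. By \eqref{eq:IJ}, the square root is $O(\sqrt{\log(1/\epsilon)})$. The proof of Theorem \ref{thm:main} therefore gives $\M\ge b\ge\epsilon^{1-\delta/2+o(1)}$. When the labels are drawn independently from $w$, no estimator gets them all right with probability more than $(1-b)^n$. This tends to zero for $\epsilon=1/n$. \qed

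\subsection{Proof of Theorem \ref{thm:sharp}}

By symmetry and convexity, every $Z_{gh}$ is minimized at $t=1/2$, where it equals $(1-(\lambda-1)^2q)^m=e^{-mI}$. Every pair must therefore be an edge in \eqref{eq:graph}, and $k_*=k$. Also $a_{gh}(w)\le\frac12(w_g+w_h)e^{-mI}$, with equality for uniform $w$. Hence $\Lambda=\frac{k-1}2e^{-mI}$.

Let $\mu=mq$, so that $mI=(1+o(1))\mu(\lambda-1)^2$. Let $V_h$ be the number of workers who answer $h$. For $h\ne g$ and $z,u>0$,
\[
\E_{P_g}z^{V_g}u^{V_h}\le\exp\big(\mu\lambda^2(z-1)+\mu(u-1)\big).
\]
Fix $v\in[\lambda,\lambda^2]$. Apply Markov's inequality with $(z,u)=(v/\lambda^2,1)$, and then with $(z,u)=(v/\lambda^2,v)$, where $u\ge1$ and $zu\ge1$. This gives
\begin{equation}\label{eq:tails}
P_g(V_g\le\mu v)\le e^{-\mu\varphi(v,\lambda^2)},\qquad
P_g(V_h\ge V_g>\mu v)\le e^{-\mu\varphi(v,\lambda^2)-\mu\varphi(v,1)} .
\end{equation}
We also use the identity
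\begin{equation}\label{eq:id}
\varphi(v,\lambda^2)+\varphi(v,1)=(\lambda-1)^2+2\varphi(v,\lambda).
\end{equation}
By \eqref{eq:id} at $v=\lambda$, the hypothesis says that $\log k/(mI)$ tends to some $r<1$ with $r>\lim\varphi(\lambda,1)/(\lambda-1)^2$.

Define $v>1$ by $\mu\varphi(v,1)=\log k$. For large $k$ we have $v>\lambda$ by the hypothesis. We also have $v<\lambda^2$, because $\varphi(\lambda^2,1)\ge2(\lambda-1)^2$; see \eqref{eq:phi} below. By \eqref{eq:tails}, majority voting errs with probability at most $2e^{-\mu\varphi(v,\lambda^2)}$. Using \eqref{eq:id},
\[
\log\frac1\M\ge mJ+2\mu\varphi(v,\lambda)-o(mI).
\]
For fixed $B$, the value $v$ converges to a number larger than $\lambda$. If $B\to0$, then $r>1/2$ and $(v-1)/(\lambda-1)\to\sqrt{2r}$, so $2\varphi(v,\lambda)/(\lambda-1)^2\to(\sqrt{2r}-1)^2>0$. In both cases $2\mu\varphi(v,\lambda)/(mI)$ has a positive limit, and $J/I\to1-r>0$. \qed

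\subsection{Proof of Theorem \ref{thm:adapt}}

Mark the quantities computed from $\hat\pi$ with hats. The assumption gives $e^{-\delta}\le\hat P_g/P_g\le e^\delta$ for all $g$. Hence $\hat Z_{gh}\le e^\delta Z_{gh}$ and $\hat\Lambda\le e^\delta\Lambda$. By \eqref{eq:ub} applied to $\hat\pi$,
\[
P_g(\hat y_j\ne g)\le e^\delta\hat P_g(\hat y_j\ne g)\le8e^\delta\hat\Lambda\le8e^{2\delta}\Lambda .
\]
Averaging over items completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mle}}

Keep the notation $\mu$ and $V_h$. The number $v_0$ is the logarithmic mean of $1$ and $\lambda^2$, so $\lambda<v_0<\lambda^2$. Also $\varphi(v_0,\lambda^2)=c_0$.

For $h\ge2$ we have $P_h/P_1=\lambda^{2V_h}(kq)^m$. The least integer $\ell$ for which $V_h=\ell$ implies $P_h>P_1$ is therefore $\ell=\mu(v_0+o(1))$. Here $\ell\asymp\log k$ and $m\asymp k\log k$, so $\ell^2/m$, $\ell/k$ and $m/k^2$ tend to zero. The multinomial formula and Stirling's formula give
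\[
p:=P_1(V_h=\ell)=(1+o(1))\,e^{-m/k}\frac{(m/k)^\ell}{\ell!}=e^{-\mu(c_0+o(1))},
\]
and $P_1(V_h=V_{h'}=\ell)=(1+o(1))p^2$ for $h\ne h'$. Since $kp\to0$, Bonferroni's inequality shows that maximum likelihood errs on class $1$ with probability at least
\[
(1-o(1))kp=e^{-\mu((1-r)c_0+o(1))}.
\]

Now fix $v\in(v_0,\lambda^2)$ so close to $v_0$ that $\varphi(v,\lambda^2)>(1-r)c_0$. Consider the rule that outputs $1$ if $\max_{h\ge2}V_h\le\mu v$, and otherwise outputs a maximizer of $V_h$ over $h\ge2$. By Chernoff's bound, its error on class $1$ is at most $ke^{-\mu(\varphi(v,1)-o(1))}$. By \eqref{eq:tails}, its error on any other class is at most $e^{-\mu\varphi(v,\lambda^2)}(1+ke^{-\mu\varphi(v,1)})$. Since $\varphi(v,1)>c_0$, it follows that $\M\le e^{-\mu c_1}$ for some $c_1>(1-r)c_0$ and all large $k$. \qed

\subsection{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lm:tilt}]
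For one worker let $u=\log(\pi^{(i)}_{h\cdot}/\pi^{(i)}_{g\cdot})$, so $|u|\le B$. This worker contributes to $f''(s)$ the variance of $u$ under the law tilted by $s$. The ratio of the laws tilted by $s$ and by $t$ is at most $e^{2B|s-t|}$. As $\operatorname{Var}(u)=\min_c\E(u-c)^2$, the first claim follows for each worker, and hence for the sum. For $t\ge1/2$,
\begin{align*}
D(Q^t_{gh}\|P_g)=\int_0^tsf''(s)\,ds
&\ge f''(t)\int_0^{1/2}\Big(\frac12-r\Big)e^{-2Br}\,dr\\
&=f''(t)\,\frac{B-1+e^{-B}}{4B^2}\ge\frac{f''(t)}{4(B+2)}.
\end{align*}
The last step is the inequality $(2+B)e^{-B}\ge2-B$. If $B=0$, then $f''=0$ and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:compare}]
We first note that
\begin{equation}\label{eq:phi}
\varphi(u,v)\ge\big(1+\min\{1,\sqrt{u/v}\}\big)(\sqrt u-\sqrt v)^2 .
\end{equation}
By homogeneity take $v=1$ and $u=z^2$. For $z\ge1$, integrate $\frac d{dz}\varphi(z^2,1)=4z\log z\ge4(z-1)$. For $z\le1$, the claim reduces to $2\log z\ge z-1/z$.

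Let $c=1+e^{-B}$. Fix a worker $i$, write $p_h=\pi^{(i)}_{h\cdot}$, and let $q_h=p_g^{1-t}p_h^t/z_h$, where $z_h\le1$ is the normalizing constant. Define
\[
\theta_{h,i}=\sqrt{2c}\,\big(\sqrt{q_h}-\sqrt{p_g}\big),\qquad
\theta_h=(\theta_{h,1},\dots,\theta_{h,m}).
\]

(i) By \eqref{eq:phi}, $|\sqrt{q_h}-\sqrt{p_g}|^2\le D(q_h\|p_g)$. Use $c\le2$ and sum over workers.

(ii) Assume $z_h\le z_{h'}$, and put $\alpha=(z_h/z_{h'})^{1/(2t)}\le1$. Let $x_h=\sqrt{p_h/p_g}$, whose entries are at most $e^{B/2}$. Then
\[
\sqrt{q_h}-\sqrt{q_{h'}}=z_h^{-1/2}\sqrt{p_g}\,\big(x_h^t-(\alpha x_{h'})^t\big).
\]
Since $1/2\le t\le1$, the derivative of $x^t$ on $(0,e^{B/2}]$ is at least $\frac12e^{-B/4}$. With $\beta=\langle\sqrt{p_h},\sqrt{p_{h'}}\rangle$, we obtain
\begin{equation}\label{eq:dist}
|\sqrt{q_h}-\sqrt{q_{h'}}|^2\ge\tfrac14e^{-B/2}\,|\sqrt{p_h}-\alpha\sqrt{p_{h'}}|^2\ge\tfrac14e^{-B/2}(1-\beta^2).
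\end{equation}
Let $\psi_i(s)=-\log\sum_lp_h(l)^{1-s}p_{h'}(l)^s$. This function is concave and vanishes at $0$ and $1$, so $\psi_i(s)\le2\psi_i(1/2)$. It also satisfies $\psi_i(s)\le\frac18\max|\psi_i''|$ and $\psi_i(1/2)\ge\frac18\min|\psi_i''|$. Lemma \ref{lm:tilt} therefore gives $\psi_i(s)\le e^{2B}\psi_i(1/2)$. Next, $2\psi_i(1/2)=-\log\beta^2\le B$, and $x\le(1+x)(1-e^{-x})$ for $x\ge0$. Hence
\[
\psi_i(s)\le\tfrac12\min\{2,e^{2B}\}(1+B)(1-\beta^2).
\]
Combining this with \eqref{eq:dist} and $2/c\le\min\{2,e^{B/2}\}$ gives
\[
\tfrac12|\theta_{h,i}-\theta_{h',i}|^2\ge\frac{e^{-B/2}\,\psi_i(s)}{(1+B)\min\{4,e^{5B/2}\}}\ge\gamma\,\psi_i(s).
\]
The last step uses $(1+B)\min\{4,e^{5B/2}\}\le1+10B$. This is clear for $B\ge\frac25\log4>\frac12$, and it follows from convexity on $[0,\frac25\log4]$. Sum over $i$ and maximize over $s\in[0,1]$.

(iii) We use the ``more capable'' comparison of channels, due to K\"orner and Marton \cite{KM}. Write $\operatorname{MI}$ for mutual information and $Y_i=\theta_{H,i}+\xi_i$. Let $H$ have any law $\nu$, and put $\bar q=\sum_h\nu_hq_h$. We have $q_h/q_{h'}\ge e^{-2B}$ for all $h,h'$, so $\sqrt{q_h/\bar q}\ge e^{-B}$. With $\bar\theta=\sqrt{2c}\,(\sqrt{\bar q}-\sqrt{p_g})$, inequality \eqref{eq:phi} gives
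\[
\operatorname{MI}(H;X_i)=\sum_h\nu_hD(q_h\|\bar q)\ge\sum_h\nu_h\,\tfrac12|\theta_{h,i}-\bar\theta|^2\ge\operatorname{MI}(H;Y_i).
\]
The last step holds because mutual information is at most the average divergence from any fixed law, here the law of $\bar\theta+\xi_i$. Thus $\Ent(H\mid X_i)\le\Ent(H\mid Y_i)$ for every $\nu$.

The coordinates are independent given $H$. We may therefore apply this inequality to the conditional law of $H$ given $(Y_1,\dots,Y_{i-1},X_{i+1},\dots,X_m)$. Replacing $X_i$ by $Y_i$ for $i=1,\dots,m$ in turn proves (iii).
\end{proof}

For $K$ equally likely points at mutual distance $d$, the usual bound on mixture entropy through Bhattacharyya distances \cite{KT} makes $\Ent(H\mid\theta_H+\xi)$ negligible when $d^2\ge8\log K$. Lemma \ref{lm:gauss} needs only $d^2\ge4\log K$, and this gain gives the sharp constant in Theorem \ref{thm:main}. The proof uses the following result of Chen \cite[Theorem 1]{Chen}, which is derived there from the Bou\'e--Dupuis formula \cite{BD}.

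\begin{quote}
If $F:\mathbb R^d\to\mathbb R$ is convex and $\E e^{sF(\xi)}<\infty$ for all $s>0$, then $\Phi(s)=s^{-1}\log\E e^{sF(\xi)}$ is convex on $(0,\infty)$.
\end{quote}

\begin{proof}[Proof of Lemma \ref{lm:gauss}]
Let $\nu$ be the law of $H$. Put $Y=\theta_H+\xi$ and $R=1+\frac12\E|\theta_H|^2+\log K$. Consider
\[
A=\big\lfloor\tfrac12|\theta_H|^2\big\rfloor,\qquad A'=\big\lfloor\log(1/\nu_H)\big\rfloor .
\]
Both have mean at most $R-1$. A nonnegative integer variable with mean $u$ has entropy at most $1+\log(1+u)$, so $\Ent(A,A')\le2+2\log R\le4\sqrt R$. By concavity of the square root, it now suffices to show that, conditionally on $(A,A')=(a,a')$,
\begin{equation}\label{eq:goal}
\Ent(H\mid Y)\le\tfrac12\log\sigma+7\sqrt{a+1+\log K}.
\end{equation}

Under this conditioning, $H$ has a law $p$ on a set $S$, and we may assume $|S|\ge2$. All sums below are over $S$. Define
\[
y_h(x)=e^{\langle\theta_h,x\rangle-|\theta_h|^2},\qquad
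b_h=\E y_h(\xi)=e^{-|\theta_h|^2/2},\qquad
\zeta=\sum_hb_h\ge e^{-(a+1)}.
\]
Each of $p_h$ and $b_h$ varies over $S$ by a factor of at most $e$, so $p_h\le e^2b_h/\zeta$. Given $H=h$, the density of $Y$ with respect to the law of $\xi$ is $y_h/b_h$. Hence, for every nonnegative function $\chi$,
\begin{equation}\label{eq:change}
\E\chi(H,Y)\le\frac{e^2}\zeta\,\E\sum_hy_h(\xi)\chi(h,\xi).
\end{equation}

Let $h^*(x)$ be the first maximizer of $y_h(x)$, and set
\[
W(x)=\sum_{h\ne h^*(x)}y_h(x),\qquad F(x)=\log\sum_{h\ne h'}y_h(x)y_{h'}(x).
\]
As the logarithm of a finite sum of exponentials of affine functions, $F$ is convex and Lipschitz. We have $W^2\le e^F\le(\sum_hy_h)^2$, and $\E y_h(\xi)y_{h'}(\xi)=e^{-|\theta_h-\theta_{h'}|^2/2}$. Thus
\[
\Phi(1/2)\le2\log\zeta,\qquad\Phi(1)\le\log\sigma .
\]
For $\eta\in(0,1]$, convexity of $\Phi$ gives $\Phi(\frac{1+\eta}2)\le2(1-\eta)\log\zeta+\eta\log\sigma$. Consequently,
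\[
\E W(\xi)^{1+\eta}\le\E e^{(1+\eta)F(\xi)/2}\le\zeta^{1-\eta^2}\sigma^{\eta(1+\eta)/2}.
\]
Let $V=W(Y)\,\mathbb I\{H\ne h^*(Y)\}$. By \eqref{eq:change},
\[
\E V^\eta\le\frac{e^2}\zeta\,\E W(\xi)^{1+\eta}\le e^{2+\eta^2(a+1)}\sigma^{\eta(1+\eta)/2}.
\]
The right side is at least $1$, and $\sigma\le K^2$. Taking $\eta=(a+1+\log K)^{-1/2}$ and using Jensen's inequality,
\begin{align*}
\E\log\max\{V,1\}\le\frac1\eta\log(1+\E V^\eta)
&\le\tfrac12\log\sigma+\frac3\eta+\eta(a+1+\log K)\\
&=\tfrac12\log\sigma+4\sqrt{a+1+\log K}.
\end{align*}

Finally, conditional entropy is at most the cross-entropy with any conditional distribution. Use the one that, given $Y=x$, assigns probability $1/2$ to $h^*(x)$ and probability $y_h(x)/(2W(x))$ to every other $h$. Since $\log y_H(Y)=\langle\theta_H,\xi\rangle$, we get
\[
\Ent(H\mid Y)\le\log2+\E\log\max\{V,1\}+\E|\langle\theta_H,\xi\rangle| .
\]
The last term is at most $\sqrt{2(a+1)}$, and \eqref{eq:goal} follows.
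\end{proof}

\end{document}
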